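# Conical Algorithms for Multiple Reverse Convex Constraints: Conditions for Finite Termination and the Worst-Case Number of Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a linear function over the points $(x,y)$ of a polytope that satisfy a convex constraint and whose part $y\in R^n$ avoids $m$ open convex sets with a known common point. Dai, Shi and Yamamoto proved that their conical algorithm for this problem converges in the limit if the subdivision is exhaustive. We give a conical algorithm that needs neither exhaustiveness nor regularity, but solves auxiliary convex programs exactly. It always converges, and it stops with an exact answer unless a nonlinear convex constraint is active at an optimal solution. If all convex constraints are linear, the number of iterations is polynomial in fixed dimension. With a nonlinear convex constraint, the worst-case number of cones needed for accuracy $\varepsilon$ has order $(\min\{m,1/\varepsilon\}/\varepsilon)^{(n-1)/2}$. This holds for fixed $n$, large $m$ and small $\varepsilon$, for sets lying between concentric balls with a large fixed ratio of radii, and for bounds that relax the reverse convex constraints separately.

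## 1 Introduction

Our subject is the problem

$$(1.1)\qquad \left|\begin{array}{ll}\min & v(z)=c^\top x+d^\top y\\ \text{s.t.} & z=(x,y)\in P_1,\quad f(z)\le 0,\\ & y\notin G=\bigcup_{h=1}^m G_h,\end{array}\right.$$

where $x\in R^{n_1}$, $y\in R^n$ and $n\ge2$. Put $N=n_1+n$. The polytope $P_1\subset R^N$ collects the linear constraints. The finite convex function $f$ is the maximum of the other convex constraint functions. If there are none, we put $f\equiv-1$ and speak of the *linear case*. In either case the $G_h$ are arbitrary open convex sets. We write $W$ for the feasible set and $V^*$ for the optimal value, with $V^*=+\infty$ if $W=\emptyset$.

Dai, Shi and Yamamoto [3] solve (1.1) by outer approximation of the convex constraint and conical branch-and-bound in the $y$-space. They make three assumptions.

(A1) The set defined by the linear and convex constraints has an interior point.

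(A2) A point $y^0$ common to all $G_h$ is known.

(A3) Deleting the reverse convex constraints lowers the optimal value.

Their main result [3, Theorem 3.7] states that, if the subdivision is exhaustive and a feasible point is found, every cluster point of the iterates is optimal. It gives neither finite termination nor a bound on the number of cones.

For concave minimization over a polytope, convergence without exhaustiveness was later established by Locatelli [12], Jaumard and Meyer [9], and Kuno and Ishihama [11]. The linear case of (1.1) with one reverse convex constraint can be solved finitely by searching edges of $P_1$ [7]. With several constraints the optimum need not lie on an edge, but the convex hull of $W$ is still a polytope [6, 15]. Ueing [16] and Bunin [1] find the optimum under regularity assumptions by enumerating active sets and solving a convex program for each. Hildebrand and Göß [5] decompose the domain of an integer version, assuming that the pairwise intersections of the boundaries lie in given hyperplanes.

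Finite solvability of the linear case is therefore not new, and we do not claim to be faster than enumeration. We ask when the bounds of a conical algorithm can close the gap, and how many cones this takes. Assuming only (A2), we prove the following.

1. A conical algorithm that solves its auxiliary convex programs exactly converges with no exhaustiveness condition. It is finite unless $f=0$ at some optimal solution. In the linear case it takes polynomially many iterations for fixed $N$ (Theorem 3.2).
2. In the linear case, approximate solutions of convex programs suffice for an $\varepsilon$-accurate lower bound, with a number of cones bounded independently of $\varepsilon$ (Theorem 3.4).
3. In general, $O((\min\{m,1/\varepsilon\}/\varepsilon)^{(n-1)/2})$ cones suffice, with a constant depending on $n$ and on a ratio of radii of the $G_h$ (Theorem 4.1). For large $m$ and small $\varepsilon$, no conical partition attains a better order if the reverse convex constraints are relaxed separately. Under such bounds even the linear case can require order $m^{n-1}$ cones (Theorem 4.3).

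The exponent $(n-1)/2$ for a single convex body is classical [4], and Theorem 4.1 follows quickly from it. To our knowledge, the finite termination of a conical algorithm for several curved constraints and the matching lower bound in both $m$ and $\varepsilon$ are new.

Assumption (A2) can be arranged at the price of one more variable. If $G_h=\{y\mid g_h(y)<0\}$ with $g_h$ finite and convex, add a variable $\tau$ fixed at $0$ and use the sets $\{(y,\tau)\mid g_h(y)+\Lambda\tau<0\}$. For large $\Lambda$ they all contain $(0,-1)$.

Section 2 develops the operations of the algorithm, and Section 3 states and analyzes it. Section 4 treats the worst-case number of cones. Section 5 returns to the out-of-roundness problem of [3].

## 2 Branching and bounding operations

Translate so that $y^0=0$, and let $B(t)$ be the open ball of radius $t$ about $0$ in $R^n$. Choose $\bar\rho$ so that $y\in B(\bar\rho)$ for all $(x,y)\in P_1$. Replacing $G_h$ by $G_h\cap B(\bar\rho)$ does not change $W$. We may thus assume that for some $\rho>0$

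$$B(\rho)\subseteq G_h\subseteq B(\bar\rho)\quad(h=1,\dots,m),$$

and we put $\kappa=\bar\rho/\rho$. The gauge $\gamma_h(y)=\inf\{t>0\mid y\in tG_h\}$ is sublinear, positive off the origin and $(1/\rho)$-Lipschitz, and $G_h=\{y\mid\gamma_h(y)<1\}$. Its values are found by line search.

A point $z\in P_1$ is *$\varepsilon$-feasible* if $f(z)\le0$ and $\gamma_h(y)\ge1-\varepsilon$ for all $h$. Let $V_\varepsilon$ be the minimum of $v$ over these points.

### 2.1 Conical partition

A *conical partition* is a finite family of closed convex cones with apex $0$ that cover $R^n$ and have nonempty, pairwise disjoint interiors.

The algorithm keeps a finite set $Z$ of unit vectors containing the coordinate vectors $\pm e^1,\dots,\pm e^n$. It defines the polytopes

$$Q_h=\operatorname{conv}\{u/\gamma_h(u)\mid u\in Z\}\subseteq\operatorname{cl}G_h .$$

The gauge $q_h$ of $Q_h$ can be evaluated by linear programming. It satisfies

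$$(2.1)\qquad q_h\ge\gamma_h,\qquad q_h(tu)=\gamma_h(tu)\quad(u\in Z,\ t\ge0).$$

A *wall* is a hyperplane through $0$ spanned by $n-1$ vectors of $Z$. We start from the orthants and split cones only along walls, so all cones of the algorithm are pointed and polyhedral.

**Lemma 2.1**

*(i) If no wall meets the interior of a cone $C$ of the partition, then every $q_h$ is linear on $C$.*

*(ii) A partition obtained from the orthants by splitting along walls has at most $2|Z|^{(n-1)^2}$ cones.*

*Proof.* The function $q_h$ is linear on the cone over each facet of $Q_h$. The boundary of such a cone consists of cones over $(n-2)$-dimensional faces of $Q_h$. Each of these lies in a wall, since the vertices of $Q_h$ lie on rays of $Z$. The connected set $\operatorname{int}C$ misses all these boundaries and hence lies in one facet cone. This proves (i).

There are $t\le|Z|^{n-1}$ walls, among them the coordinate hyperplanes. They divide $R^n$ into at most $2\sum_{i=0}^{n-1}\binom{t-1}{i}\le2t^{n-1}$ regions. Every cone of the partition contains one of these regions, which proves (ii). □

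### 2.2 Lower bounds

Let $C$ be a pointed polyhedral cone whose extreme rays are generated by $u^1,u^2,\dots$. For a sublinear function $g$ put

$$H(C,g)=\Big\{\sum_i\lambda_iu^i\ \Big|\ \lambda\ge0,\ \sum_i\lambda_ig(u^i)\ge1\Big\}.$$

By sublinearity this polyhedron contains $\{y\in C\mid g(y)\ge1\}$. The two sets coincide if $g$ is linear on $C$.

Let $P$ be the current polytope, with $W\subseteq P\subseteq P_1$. Define

$$(2.2)\qquad S=\{z\in P\mid q_h(y)\ge1\text{ for all }h\},\qquad \Omega(C)=\{z\in P\mid y\in H(C,q_h)\text{ for all }h\}.$$

The minimum of $v$ over $\Omega(C)$ is our lower bound on $C$. For a simplicial cone, and with $\gamma_h$ in place of $q_h$, it is the bound of [3].

Write $z\prec z'$ if $(v(z),z)$ is lexicographically smaller than $(v(z'),z')$. This total order is preserved by translations and by multiplication with positive scalars. The words *least* and *greatest* refer to it. Every nonempty compact set has a least and a greatest point. For a compact convex set, either is found by at most $N+1$ successive optimizations of a linear function.

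**Lemma 2.2** *Let $\mathcal C$ be the current partition. Then $W\subseteq S\subseteq\bigcup_{C\in\mathcal C}\Omega(C)$. Suppose that this union is nonempty and that its least point $\bar z$ lies in $\Omega(\bar C)$. Then either $\bar z$ is the least point of $S$, or some wall meets $\operatorname{int}\bar C$ and $q_h(\bar y)<1$ for some $h$.*

*Proof.* The inclusions follow from (2.1) and the property of $H(C,g)$ just noted. If $\bar z\in S$, it is therefore the least point of $S$. Otherwise $q_h(\bar y)<1$ for some $h$, although $\bar y\in H(\bar C,q_h)$. Then $q_h$ is not linear on $\bar C$, and Lemma 2.1(i) applies. □

### 2.3 Polyhedral annexation and cutting plane

Suppose that $\bar z$ is the least point of $S$ and that $\bar y\in G$. We then enlarge the $Q_h$. Enlarging an inscribed polytope is Tuy's idea of polyhedral annexation (see [8]). To choose the new direction we use the reversed program of Ueing [16].

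For a face $\Phi$ of $P$ and $I\subseteq\{1,\dots,m\}$, let $z(\Phi,I)$ be the greatest point of the compact convex set

$$(2.3)\qquad\{z\in\Phi\mid\gamma_h(y)\le1\text{ for }h\in I\},$$

provided that this set is nonempty. Let $\bar\Phi$ be the face of $P$ with $\bar z$ in its relative interior, and put

$$(2.4)\qquad\bar I=\{h\mid q_h(\bar y)=1\},\qquad z^+=(x^+,y^+)=z(\bar\Phi,\bar I).$$

This point exists, because $\bar z$ belongs to the corresponding set (2.3) by (2.1).

**Lemma 2.3** *If $\bar z$ is the least point of $S$ and $\bar y\in G$, then $y^+\ne0$ and $y^+/\|y^+\|\notin Z$.*

*Proof.* Suppose not. Then (2.1) gives $q_h(y^+)=\gamma_h(y^+)$ for every $h$. If $z^+=\bar z$, it follows that $\gamma_h(\bar y)=q_h(\bar y)\ge1$ for every $h$, contrary to $\bar y\in G$. Hence $\bar z\prec z^+$.

For $t>0$ let $z_t=\bar z+t(\bar z-z^+)$, so that $z_t\prec\bar z$. For small $t$ we have $z_t\in\bar\Phi$, and $q_h(y_t)>1$ for all $h\notin\bar I$ by continuity. For $h\in\bar I$ we have $q_h(y^+)\le1$. The identity $(1+t)\bar y=y_t+ty^+$ then gives

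$$1+t=(1+t)q_h(\bar y)\le q_h(y_t)+t .$$

Thus $z_t\in S$, which contradicts the choice of $\bar z$. □

Let $\nu(P)$ be the number of nonempty faces of $P$. The next lemma is a form of the usual lexicographic Helly argument [13, Section 8.1].

**Lemma 2.4** *For fixed $P$, there are at most $\nu(P)(m+1)^n$ distinct points $z(\Phi,I)$.*

*Proof.* Let $z'=z(\Phi,I)$, and let $E$ be the projection to the $y$-space of the convex set $\{z\in\Phi\mid z'\prec z\}$. The sets $E$ and $\operatorname{cl}G_h$ $(h\in I)$ have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. It includes $E$, since all the others contain $y'$. Hence $z'=z(\Phi,I')$ for some $I'\subseteq I$ with $|I'|\le n$. There are at most $(m+1)^n$ index sets of that size. □

Finally, suppose that $\bar y\notin G$ but $f(\bar z)>0$. As in [3, 10], we take a subgradient $\xi$ of $f$ at $\bar z$ and add to $P$ the inequality

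$$(2.5)\qquad f(\bar z)+\xi^\top(z-\bar z)\le0,$$

which is valid on $W$.

## 3 Algorithm

Each iteration performs a split, an annexation or a cut, or else stops. The functions $q_h$ and the sets $\Omega(C)$ always refer to the current $Z$ and $P$.

**Algorithm**

```
begin
  P := P_1;  Z := {±e^1, ..., ±e^n};  𝒞 := the set of orthants;
  while Ω(C) ≠ ∅ for some C ∈ 𝒞 do
    begin
      z̄ := the least point of the union of Ω(C), C ∈ 𝒞;
      Choose C̄ ∈ 𝒞 with z̄ ∈ Ω(C̄);
      if q_h(ȳ) < 1 for some h then                        {split}
        divide C̄ in two along any wall that meets int C̄
      else if ȳ ∈ G then                                   {annexation}
        compute z⁺ by (2.4) and add y⁺/‖y⁺‖ to Z
      else if f(z̄) > 0 then                                {cut}
        add inequality (2.5) to P
      else stop with the solution z̄
    end;
  stop and report that the problem is infeasible
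end.
```

By Lemmas 2.2 and 2.3, every step is well defined.

### 3.1 Proof of the validity of the algorithm

**Lemma 3.1** *While $P$ is unchanged, the algorithm makes at most $\nu(P)(m+1)^n$ annexations and finitely many splits.*

*Proof.* Once the direction of $y^+$ has entered $Z$, Lemma 2.3 prevents the same point $z^+$ from occurring again. Lemma 2.4 therefore bounds the number of annexations. So $Z$ remains bounded in size. Each split adds one cone, and Lemma 2.1(ii) bounds the number of splits. □

Denote by $z_1,z_2,\dots$ the points at which cuts are made, and by $\xi_1,\xi_2,\dots$ the subgradients used. For $i<j$, the point $z_j$ satisfies the $i$th cut. Moreover $f(z_j)\le f(z_i)+\xi_j^\top(z_j-z_i)$. Hence

$$(3.1)\qquad0<f(z_j)\le(\xi_j-\xi_i)^\top(z_j-z_i)\qquad(i<j).$$

**Theorem 3.2** *Assume (A2), and let the subproblems be solved exactly. For any choice of the walls, the following hold.*

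*(i) If the algorithm stops, it returns an optimal solution of (1.1) or correctly reports infeasibility.*

*(ii) If it does not stop, it makes infinitely many cuts. Every $z_j$ satisfies all reverse convex constraints, and every cluster point $z^*$ of $\{z_j\}$ is an optimal solution with $f(z^*)=0$. In particular, the algorithm stops if (1.1) is infeasible or if $f<0$ at all its optimal solutions.*

*(iii) In the linear case it stops within $2r^{(n-1)^2}+r$ iterations, where $r=2n+\nu(P_1)(m+1)^n$.*

*Proof.* By Lemma 2.2, $W=\emptyset$ if all $\Omega(C)$ are empty, and otherwise $v(\bar z)\le V^*$. A returned point is feasible, so (i) holds.

Suppose that the algorithm does not stop. By Lemma 3.1 it makes infinitely many cuts. Each $z_j$ lies in $P_1$ and satisfies $y_j\notin G$ and $v(z_j)\le V^*$. These conditions are closed, so they hold at any cluster point $z^*$, and cluster points exist because $P_1$ is compact. The subgradients of $f$ are bounded on $P_1$. Applying (3.1) to consecutive terms of a subsequence converging to $z^*$ gives $f(z^*)=0$. Thus $z^*$ is feasible and hence optimal, which proves (ii).

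In the linear case no cut is made. By Lemma 3.1 there are at most $r-2n$ annexations, so $|Z|\le r$. By Lemma 2.1(ii) there are fewer than $2r^{(n-1)^2}$ splits. This proves (iii). □

If $P_1$ is given by $M$ inequalities, then $\nu(P_1)\le(M+1)^N$. The bound in (iii) is thus polynomial in $M$ and $m$ for fixed $N$, whatever the shapes of the $G_h$.

In the linear case, exactness is also attainable with the simplicial bound of [3]. Triangulate the final cones without new rays, and replace $q_h$ by $\gamma_h\le q_h$. Both operations shrink the relaxations and keep them valid, and the number of cones stays polynomial in fixed dimension.

The exception in (ii) does occur. Minimize $x$ subject to $\|y\|\le x\le1$, $y\in[-1,1]^n$ and $\|y\|\ge1$, so that $V^*=1$. For any cone $C$ of the algorithm, the midpoint of two of its unit generators lies in $H(C,q_1)$ and has norm less than $1$. The lower bound therefore never reaches $V^*$.

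Even then, the number of cuts needed for a given accuracy is bounded independently of the reverse convex constraints. The proof is the packing argument of Dudley [4]. Pirani [14] gives a bound of the same kind for smooth d.c. minimization.

**Corollary 3.3** *Let $f(z)$ be the sum of an affine function and $g(Az)$, where $A$ is a $k\times N$ matrix and $g$ is finite and convex. Suppose that $AP_1$ has diameter at most $D$ and that the subgradients of $g$ on it have norm at most $\Lambda$, where $D,\Lambda>0$. Then for $\varepsilon>0$ at most $(1+2\sqrt{\Lambda D/\varepsilon})^k$ of the points $z_j$ satisfy $f(z_j)>\varepsilon$.*

*Proof.* Write $\xi_j$ as the gradient of the affine part plus $A^\top\sigma_j$, with $\sigma_j\in\partial g(Az_j)$. The points $Az_j/D+\sigma_j/\Lambda$ lie in a ball of radius $2$ in $R^k$. Use (3.1) and the inequality $\|a+b\|^2\ge4a^\top b$. They show that the points with $f(z_j)>\varepsilon$ are more than $2\sqrt{\varepsilon/(\Lambda D)}$ apart. Comparing volumes gives the bound. □

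### 3.2 Inexact convex programs

Consider the linear case and fix $0<\varepsilon<1$. For each nonempty face $\Phi$ of $P_1$ and each $I$ with $|I|\le\dim\Phi+1$, put

$$K(\Phi,I)=\{z\in\Phi\mid\gamma_h(y)\le1-\varepsilon\text{ for }h\in I\}.$$

If this set is nonempty, choose $\tilde z=\tilde z(\Phi,I)\in\Phi$ such that

$$(3.2)\qquad\gamma_h(\tilde y)<1\quad(h\in I),\qquad v(\tilde z)\ge\max\{v(z)\mid z\in K(\Phi,I)\}.$$

Kelley's method [10], applied to this maximization, finds such a point or proves emptiness after finitely many linear programs. It needs only values and subgradients of the gauges.

**Theorem 3.4** *In the linear case, let $Z$ consist of $\pm e^1,\dots,\pm e^n$ and the directions of the nonzero vectors $\tilde y(\Phi,I)$. Perform splits until none is called for. Then the least of the lower bounds lies between $V_\varepsilon$ and $V^*$. The partition has at most $2\tilde r^{(n-1)^2}$ cones, where $\tilde r=2n+\nu(P_1)(m+1)^{N+1}$ does not depend on $\varepsilon$.*

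*Proof.* The count follows from Lemma 2.1(ii). If all $\Omega(C)$ are empty, the least bound is $+\infty=V^*$. Otherwise we reach a point $\bar z\in S$ with $t=v(\bar z)\le V^*$. Suppose that $t<V_\varepsilon$. Then $P_1$ is covered by the open sets

$$U_0=\{z\mid v(z)>t\},\qquad U_h=\{z\mid\gamma_h(y)<1-\varepsilon\}\quad(h=1,\dots,m).$$

We use the standard construction of a map through the nerve of a cover. Triangulate $P_1$ so finely that every vertex $a$ has a label $h(a)$ for which all simplices containing $a$ lie in $U_{h(a)}$. For a simplex $\sigma$, let $I$ be the set of nonzero labels of its vertices, and let $\Phi$ be the smallest face of $P_1$ containing it. Then $|I|\le\dim\Phi+1$ and $\sigma\subseteq K(\Phi,I)$. Put $\tilde z_\sigma=\tilde z(\Phi,I)$.

Define the convex sets $U_0'=U_0$ and $U_h'=\{z\mid q_h(y)<1\}$ for $h\ge1$. By (2.1) and (3.2), $\tilde z_\sigma\in U'_{h(a)}$ for every vertex $a$ of $\sigma$.

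Map the barycenter of each $\sigma$ to $\tilde z_\sigma$, and extend affinely over the barycentric subdivision. This continuous map sends each face of $P_1$ into itself. It is thus homotopic to the identity through maps that send the relative boundary into itself, and so it is onto $P_1$.

Each maximal simplex of the subdivision corresponds to a chain of simplices that begins with a vertex $a$. Its image lies in $U'_{h(a)}$. Hence the sets $U'_0,\dots,U'_m$ cover $P_1$. But $\bar z$ lies in none of them, a contradiction. □

## 4 Number of cones in the worst case

Let $L(C)$ be a lower bound attached to each cone $C$. We call a partition *$\varepsilon$-accurate* if $L(C)\ge V_\varepsilon$ for all its cones. A branch-and-bound method must have such a partition, counting discarded cones, if the point attaining its least bound is $\varepsilon$-feasible.

We call the bound *separate* if $L(C)$ is the infimum of $v$ over an intersection of $m$ convex sets, the $h$th of which contains

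$$(4.1)\qquad\{z\in P_1\mid f(z)\le0,\ v(z)\le V^*,\ y\in C\setminus G_h\}.$$

The bound of [3], with all its cutting planes, is separate. So is the bound of Section 2.2. The definition even allows the exact convex hulls of the sets (4.1). Throughout this section we write

$$m_\varepsilon=\min\{m,1/\varepsilon\},\qquad s=n-1 .$$

### 4.1 A sufficient number of cones

We use Dudley's theorem [4]. It states that a convex body in a ball of radius $\bar\rho$ in $R^n$ is contained in a polytope within Hausdorff distance $\delta'\le\bar\rho$ that has $O((\bar\rho/\delta')^{s/2})$ facets. The constant depends only on $n$. Adding the constraint functions to obtain a single convex function is a familiar device of d.c. programming [8].

**Theorem 4.1** *For $0<\varepsilon<1$ there is a partition into at most $b_1(m_\varepsilon/\varepsilon)^{(n-1)/2}$ pointed polyhedral cones that is $\varepsilon$-accurate for the separate bound*

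$$L(C)=\min\{v(z)\mid z\in P_1,\ f(z)\le0,\ y\in H(C,\gamma_h)\text{ for all }h\}.$$

*Here $b_1$ depends only on $n$ and $\kappa$. Unless all these convex programs are infeasible, the best of their solutions is $\varepsilon$-feasible and has value at most $V^*$.*

*Proof.* Let $y=\sum\lambda_iu^i\in B(\bar\rho)$, where $\lambda\ge0$ and the $u^i$ generate one cone. Put

$$\Delta_h=\sum_i\lambda_i\gamma_h(u^i)-\gamma_h(y)\ge0 .$$

It suffices to find a partition for which always $\Delta_h\le\varepsilon$. Then every feasible point of the convex programs is $\varepsilon$-feasible, and every point of $W$ is feasible for one of them.

First let $m\le1/\varepsilon$. Put $\varphi=m^{-1}\sum_h\gamma_h$ and $\delta=\varepsilon/(m\kappa)$. The body $\Gamma=\{y\mid\varphi(y)\le1\}$ lies between the closures of $B(\rho)$ and $B(\bar\rho)$. Dudley's theorem with $\delta'=\delta\rho$ gives a polytope $\Pi$ with $\Gamma\subseteq\Pi\subseteq(1+\delta)\Gamma$ and $O((\kappa^2m/\varepsilon)^{s/2})$ facets.

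Take the cones over these facets. The gauge $\pi$ of $\Pi$ is linear on each of them, and $\pi\le\varphi\le(1+\delta)\pi$. Hence $\sum\lambda_i\varphi(u^i)\le(1+\delta)\varphi(y)$, and

$$\sum_h\Delta_h\le m\delta\varphi(y)\le m\delta\kappa=\varepsilon .$$

Now let $m>1/\varepsilon$. Divide the facets of $[-1,1]^n$ into $O((\kappa/\varepsilon)^s)$ cubes of diameter at most $\varepsilon/\kappa$. Take the cones over them, generated by their vertices. Then $\sum\lambda_i=\|y\|_\infty\le\bar\rho$, and the Lipschitz property gives $\Delta_h\le\bar\rho(\varepsilon/\kappa)/\rho=\varepsilon$. □

### 4.2 A necessary number of cones

We cover a cube by thin slabs of many directions. A long convex cell inside one slab is also covered by the other slabs at almost their average rate, so it is covered more often than the cube is on average. Consequently a fixed fraction of the cube must be filled by short cells.

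Let $J=[0,1]^s$, and let $\langle t\rangle$ be the distance from $t$ to the nearest integer.

**Lemma 4.2** *There are a finite set $\mathcal A$ of nonzero integer vectors in $R^s$ and numbers $0<\beta\le1/4$ and $b>0$, depending only on $s$, such that the following hold for every integer $T\ge1$.*

*(i) For each $w\in R^s$ there is $a\in\mathcal A$ with $\langle Ta^\top w\rangle\le\beta$.*

*(ii) Let $J$ be divided into finitely many convex bodies with disjoint interiors. Suppose that each body is covered by at most $s+2$ of the sets $\{w\mid\langle Ta^\top w\rangle\le4\beta\}$, $a\in\mathcal A$. Then there are at least $bT^s$ bodies.*

*Proof.* For a positive integer $\ell$, let $\mathcal A$ consist of the integer vectors with $0<\|a\|_\infty\le\ell$. Put $\beta=\ell^{-s}$ and $\alpha=(32s(s+2)+4)\beta$. Fix $\ell$ so large that

$$(4.2)\qquad2\alpha\big((2\ell+1)^{s-1}+1\big)\le1/4 .$$

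In particular $\alpha\le1/16$ and $8\beta\le1/(2(s+2))$.

Statement (i) is Dirichlet's approximation theorem. Two of the numbers $Ta^\top w$ with $a\in\{0,\dots,\ell\}^s$ are within $\beta$ of each other modulo $1$, and we subtract the two vectors.

For (ii), rescale so that the cube is $[0,T]^s$ and the sets are $\{w\mid\langle a^\top w\rangle\le4\beta\}$. Let $w$ be uniformly distributed on a convex body $E$, and let $W_a$ be the length of the range of $a^\top w$. By Brunn's concavity theorem, the density $\omega$ of $a^\top w$ is unimodal and at most $s/W_a$. Its total variation is thus at most $2s/W_a$, so $|\sum_j\omega(t+j)-1|\le2s/W_a$ for all $t$, the sum being over the integers. Integrating over $[-\theta,\theta]$ gives

$$(4.3)\qquad\big|\Pr[\langle a^\top w\rangle\le\theta]-2\theta\big|\le4\theta s/W_a\qquad(0<\theta\le1/2).$$

Let $E$ be one of the bodies. For some $a_0\in\mathcal A$ we have $\Pr[\langle a_0^\top w\rangle\le4\beta]\ge1/(s+2)$. By (4.3) with $\theta=4\beta$, this forces $W_{a_0}\le32s(s+2)\beta$. Therefore

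$$(4.4)\qquad\langle a_0^\top w\rangle\le\alpha\quad\text{for all }w\in E .$$

Let $\Psi(w)$ be the number of $a\in\mathcal A$ with $\langle a^\top w\rangle\le\alpha$. These vectors are integral and nonzero, so the mean of $\Psi$ over the cube is exactly $\mu=2\alpha|\mathcal A|$.

Let $\zeta>0$ be the minimum of $\max_{a\in\mathcal B}|a^\top e|$ over all unit vectors $e$ and all bases $\mathcal B\subseteq\mathcal A$ of $R^s$. For any unit vector $e$, the vectors $a\in\mathcal A$ with $|a^\top e|<\zeta$ lie in a proper subspace. Such a subspace projects injectively onto some $s-1$ coordinates, so there are at most $(2\ell+1)^{s-1}$ of these vectors.

Put $D_0=8s\max\{\mu,1\}/\zeta$, and suppose that $E$ has diameter at least $D_0$. Take $e$ in the direction of a diameter. Then $W_a\ge\zeta D_0$ for all but at most $(2\ell+1)^{s-1}$ vectors $a$. We apply (4.4) to $a_0$, and (4.3) with $\theta=\alpha$ to the other vectors with $W_a\ge\zeta D_0$. By (4.2), the mean of $\Psi$ over $E$ is at least

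$$1+\big(|\mathcal A|-(2\ell+1)^{s-1}-1\big)\,2\alpha\Big(1-\frac{2s}{\zeta D_0}\Big)\ \ge\ 1+\mu-\frac14-\frac14=\mu+\frac12 .$$

The bodies have disjoint interiors and $\Psi\ge0$. So those of diameter at least $D_0$ fill at most the fraction $\mu/(\mu+1/2)$ of the cube. The others have total volume at least $T^s/(2\mu+1)$, and each has volume at most $D_0^s$. This proves (ii) with $b=((2\mu+1)D_0^s)^{-1}$. □

**Theorem 4.3** *For each $n\ge2$ there are positive constants $m_0,\varepsilon_0,\kappa_0,b_2$ with the following property. For every $m\ge m_0$ there are instances of (1.1) as follows, with $n_1=1$ and $\kappa\le\kappa_0$, that satisfy (A1)–(A3).*

*(i) For each $0<\varepsilon\le\varepsilon_0$ there is an instance on which every conical partition that is $\varepsilon$-accurate for a separate bound has at least $b_2(m_\varepsilon/\varepsilon)^{(n-1)/2}$ cones.*

*(ii) There is an instance of the linear case, with $P_1$ depending only on $n$, on which every conical partition whose separate bounds are all at least $V^*$ has at least $b_2m^{n-1}$ cones.*

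*Proof.* We first describe a construction common to both parts. Suppose that $\psi_0,\psi_1,\dots,\psi_m$ are convex functions on $R^s$ with the following properties, for some $0<\eta<1$ and some integer $T\ge1$.

(a) Their values and subgradients on $J$ are bounded by a constant depending only on $n$. On $J$ we have $\psi_0\ge1=\psi_0(0)$ and $\psi_h\ge1/2$.

(b) $\min_{h\ge1}\psi_h\le(1-\eta)\psi_0$ on $J$.

(c) For each $h\ge1$, the set $\{w\in J\mid\psi_h(w)<\psi_0(w)\}$ lies in one of the sets of Lemma 4.2(ii).

Write $y=(w,\tau)$, and put $Y=\{y\mid0\le w_i\le\tau\le2\text{ for all }i\}$ and $\bar\rho=4\sqrt n$. For $h=0,\dots,m$, let $\gamma_h(y)$ be the maximum of $\|y\|/\bar\rho$ and

$$\sup\{\xi^\top w+(\psi_h(w')-\xi^\top w')\tau\mid w'\in J,\ \xi\in\partial\psi_h(w')\}.$$

By (a), $\gamma_h$ is sublinear and bounded by a constant times $\|y\|$, and $\gamma_h(w,1)=\psi_h(w)$ for $w\in J$. Thus the sets $G_h=\{y\mid\gamma_h(y)<1\}$, $h\ge1$, satisfy (A2) with $\kappa\le\kappa_0(n)$. The instance is

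$$\min\{x\mid0\le x\le1,\ y\in Y,\ \gamma_0(y)\le1+x,\ y\notin G\}.$$

It satisfies (A1), and the point $x=1$, $y=(0,2)$ is feasible. By (b) and homogeneity, an $\varepsilon$-feasible point satisfies $1-\varepsilon\le(1-\eta)(1+x)$. Hence $V^*\ge V_\varepsilon>0$ whenever $\varepsilon<\eta$. The origin then shows that (A3) holds.

We claim that a partition with $L(C)>0$ for all its cones has at least $bT^s$ cones. For such a cone, the $m$ convex sets defining $L(C)$ have no common point with $x=0$. Apply Helly's theorem to their sections at $x=0$. It gives a set $I$ of at most $n+1=s+2$ indices whose sections have no common point.

Let $w\in J$ with $(w,1)\in C$, and put $y=(w,1)/\psi_0(w)$. The point $(0,y)$ satisfies the linear and convex constraints and has value $0\le V^*$. It cannot lie in (4.1) for every $h\in I$. So $y\in G_h$, that is, $\psi_h(w)<\psi_0(w)$, for some $h\in I$.

By (c), the sets $\{w\in J\mid(w,1)\in C\}$ that have interior points satisfy the hypothesis of Lemma 4.2(ii). This proves the claim. It remains to choose the functions. If we construct fewer than $m$ of them, we repeat one.

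*Part (i).* Put $\sigma=\max_{a\in\mathcal A}\|a\|^2$ and

$$\delta=2n\varepsilon,\qquad M=\lfloor m_\varepsilon/|\mathcal A|\rfloor,\qquad T=\big\lfloor\sqrt{\beta M/(\delta\sigma)}\big\rfloor .$$

For large $m_0$ and small $\varepsilon_0$ we have $M\ge1$, $T\ge1$ and $\delta\le1/4$. Let $\chi(t)=\langle t\rangle(1-\langle t\rangle)$, so that $\langle t\rangle/2\le\chi(t)\le\langle t\rangle$. Define $\psi_0(w)=1+\|w\|^2$ and, for $a\in\mathcal A$ and $j=0,\dots,M-1$,

$$\psi_{a,j}(w)=\psi_0(w)+\frac{\delta M}{\beta}\,\chi(t)-2\delta,\qquad t=\frac{Ta^\top w-j}{M}.$$

There are at most $m$ functions $\psi_{a,j}$.

The function $t^2+\chi(t)$ is the piecewise linear interpolant of $t^2$ at the integers, and so it is convex. The quadratic function $\|w\|^2-(\delta M/\beta)t^2$ of $w$ is convex because $\delta T^2\sigma\le\beta M$. Hence $\psi_{a,j}$ is convex.

Since $\delta M\le2n$, the term containing $\chi$ is at most $n/(2\beta)$. Its Lipschitz constant is at most $(\delta/\beta)T\sqrt\sigma\le\sqrt{2n/\beta}$. Also $\psi_{a,j}\ge1-2\delta\ge1/2$. This proves (a).

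Given $w\in J$, Lemma 4.2(i) provides $a$ and an integer $i$ with $|Ta^\top w-i|\le\beta$. Take $j\equiv i$ modulo $M$. Then $M\chi(t)\le\beta$, so $\psi_{a,j}(w)\le\psi_0(w)-\delta$. As $\psi_0\le n$ on $J$, property (b) holds with $\eta=2\varepsilon$.

If $\psi_{a,j}(w)<\psi_0(w)$, then $M\chi(t)<2\beta$. Hence $\langle Ta^\top w\rangle\le M\langle t\rangle<4\beta$, which is (c).

Since $\varepsilon<\eta$, we have $V_\varepsilon>0$. An $\varepsilon$-accurate partition therefore has at least $bT^s$ cones. Finally, $T$ is at least a constant multiple of $\sqrt{m_\varepsilon/\varepsilon}$.

*Part (ii).* Let $\psi_0\equiv1$. On $Y$ the convex constraint then reads $\tau\le1+x$, and we include it in $P_1$. Put $T=\lfloor m/(3\sum_{a\in\mathcal A}\|a\|_1)\rfloor$, which is positive for large $m_0$. For $a\in\mathcal A$ and integers $j$ with $|j|\le T\|a\|_1$, define

$$\psi_{a,j}(w)=1+\big(|Ta^\top w-j|-2\beta\big)/T .$$

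There are at most $m$ of these convex functions. Properties (a) and (c) are immediate, and Lemma 4.2(i) gives (b) with $\eta=\beta/T$. Thus $V^*>0$, and at least $bT^s$ cones are needed. Here $T$ is at least a constant multiple of $m$. □

Theorems 4.1 and 4.3(i) have the same order in both $m$ and $\varepsilon$. In particular, the worst-case exponent of $1/\varepsilon$ doubles from $(n-1)/2$ to $n-1$ as $m$ grows from a constant to $1/\varepsilon$.

## 5 Out-of-roundness problem

Let $p^1,\dots,p^m\in R^k$ form a set of diameter $D>0$. The out-of-roundness problem is

$$(5.1)\qquad\left|\begin{array}{ll}\min & R-r\\ \text{s.t.} & r\le\|p-p^h\|\le R,\quad h=1,\dots,m,\\ & p\in\operatorname{conv}\{p^1,\dots,p^m\}.\end{array}\right.$$

In [3] the last constraint is dropped under an additional assumption. We keep it in $P_1$, together with $0\le r\le D$ and $0\le R\le D$. These bounds exclude no optimal solution. Put $x=R$, $y=(r,p)$ and

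$$f=\max_h\|p-p^h\|-R,\qquad G_h=\{(r,p)\mid\|p-p^h\|<r\}.$$

The point $(2D,p^1)$ satisfies (A2). The sets (2.3) are described by linear and second-order cone constraints.

**Corollary 5.1** *For $\varepsilon>0$, after at most $(1+2/\sqrt\varepsilon)^k$ cuts the algorithm yields a feasible solution of (5.1) of value at most $V^*+\varepsilon D$.*

*Proof.* Apply Corollary 3.3 with $Az=p$, $\Lambda=1$ and tolerance $\varepsilon D$. Together with Lemma 3.1, it shows that after at most the stated number of cuts the algorithm reaches a point $\bar z$ with $\bar y\notin G$, $f(\bar z)\le\varepsilon D$ and $v(\bar z)\le V^*$. Increasing its coordinate $R$ by $\max\{f(\bar z),0\}$ gives the required solution. □

The number of cuts does not depend on $m$, although the work between cuts does. We do not claim to improve the running times of specialized geometric methods such as those of Chan [2].

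## 6 Conclusions

With exact convex subproblems, the limit theorem of [3] can be replaced by finite, exact termination unless a nonlinear convex constraint is active at an optimal solution. In the remaining case the algorithm still converges. For separate bounds in fixed dimension, Section 4 determines the worst-case number of cones up to a constant factor, for large $m$, small $\varepsilon$ and a sufficiently large fixed bound on $\kappa$.

Two questions remain open. In the linear case with fixed $P_1$, our bounds on the number of cones have degrees $n-1$ and $n(n-1)^2$ in $m$, and we do not know the true degree. Also, Theorem 4.3 does not cover overlapping cones or relaxations that treat all reverse convex constraints jointly.
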